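# Approximating the generalized domino-parity bound for the metric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized domino-parity (GDP) inequalities of Cook, Espinoza, and Goycoolea include the comb, clique-tree, bipartition, path, and star inequalities for the traveling salesman problem. The known polynomial-time separation algorithm requires a planar support graph and fixed limits on the handles and large teeth. We show that these restrictions can be dropped if a small relative error is allowed. For every fixed $\varepsilon>0$ and all metric costs, one can find in polynomial time valid inequalities, not necessarily of GDP type, whose linear programming bound is at least $1/(1+\varepsilon)$ times the bound given by the subtour polytope and all GDP inequalities. We also show that GDP inequalities with a fixed number of handles cannot provide this guarantee: their bound can be worse by a factor arbitrarily close to $28/27$.

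## 1 Introduction

Consider the symmetric traveling salesman problem (TSP) on a complete graph $G=(V,E)$ with $n$ nodes and rational edge costs $c$. We call $c$ *metric* if it is non-negative and satisfies the triangle inequality. Following Dantzig et al. [10], lower bounds for the TSP are computed by minimizing $cx$ subject to linear inequalities that hold for the incidence vectors of all tours.

We write $E(S:T)$ for the set of edges joining disjoint node sets $S$ and $T$, and we put $\delta(S)=E(S:V\setminus S)$ and $x(F)=\sum_{e\in F}x_e$. The *subtour polytope* consists of the vectors $x\ge0$ that satisfy $x(\delta(\{v\}))=2$ for all $v\in V$, together with the subtour constraints

$$x(\delta(S))\ge 2\qquad \forall\,\emptyset\ne S\subsetneq V. \tag{1}$$

Many further classes of valid inequalities are known, but the algorithms for finding violated members come with restrictions. Carr [5] separates bipartition inequalities with a fixed number of handles and teeth. Letchford [17] separates the domino-parity inequalities, which contain the combs, when the support graph is planar. Fleischer et al. [12] treat a superclass of the simple combs in arbitrary graphs. Recently, Finet and Drouin-Touchette [11] proved that separating combs is NP-hard.

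Cook, Espinoza, and Goycoolea [9] united the domino-parity, clique-tree, bipartition, path, and star inequalities in the class of *generalized domino-parity (GDP) inequalities*. Their separation algorithm is polynomial when the support graph is planar and the numbers of handles, of large teeth, and of halves per tooth are all fixed.

The purpose of separation is to obtain a bound. Let $B(c)$ be the minimum of $cx$ over the points of the subtour polytope that satisfy every GDP inequality. For metric costs, path inequalities alone can raise the subtour bound by a factor approaching $4/3$ (Goemans [13]). We ask whether a bound nearly as strong as $B(c)$ can be obtained in polynomial time, with no assumption on the support graph or on the shape of the inequalities.

For metric costs the answer is yes. Given a fixed $\varepsilon>0$, we construct in polynomial time a relaxation of the TSP with value at least $B(c)/(1+\varepsilon)$. Its inequalities need not be GDP inequalities, so its value may exceed $B(c)$. The construction rests on an algorithm that takes any point of the subtour polytope and either cuts it off or certifies that no GDP inequality is violated by more than $\varepsilon$ times its right-hand side.

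The closest precedent we know is due to Bienstock and Zuckerberg [4], who obtain a guarantee of this form for Chvátal closures of fixed rank in covering problems. They enforce the inequalities with small right-hand side and use the fact that the others nearly hold. We use that idea for individual handles. It does not apply to whole GDP inequalities, since clique trees already have unbounded Chvátal rank (Chvátal et al. [8]) and the violation can grow in proportion to the right-hand side. General lift-and-project operators also have difficulty here: Cheung [7] showed that an integrality gap of $4/3$ survives any fixed number of Lovász–Schrijver rounds. Our relaxation imposes consistency conditions, in the manner of Sherali and Adams [19], on local descriptions of a tour that resemble those behind the local cuts of Applegate et al. [2].

Section 2 recalls the GDP inequalities. In Section 3 we reduce the estimation of their slack to teeth whose halves are linearly independent, and we construct an inexpensive point with large slack. Section 4 gives the algorithm and the main results, Theorems 10 and 11. In Section 5 we prove that no fixed number of handles suffices to approximate $B(c)$ arbitrarily well.

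## 2 Generalized domino-parity inequalities

The definitions in this section are those of [9], with some added terminology.

### 2.1 Multi-dominoes

Consider sets $\emptyset\ne T_j\subsetneq T\subsetneq V$ for $j=1,\dots,k$, where $T\neq\emptyset$ and $k\geq 0$. We call $T$ the *ground set*, the sets $T_j$ the *halves*, and $P_j=E(T_j:T\setminus T_j)$ the *semicut* of $T_j$. For $J\subseteq\{1,\dots,k\}$, the *$J$-cells* are the maximal subsets of $T$ that are not split by any $T_j$ with $j\in J$. When $J$ contains all indices we simply speak of *cells*.

The family $\hat T=\{T_1,\dots,T_k,T\}$ is a *non-degenerate multi-domino* if there are at least $|J|+1$ $J$-cells for every $J$. In this case $\beta(\hat T)=1$. It is a *degenerate multi-domino* if its halves partition $T$, and then $\beta(\hat T)=k/(k-1)$. Deleting one or more halves from either kind leaves a non-degenerate multi-domino.

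**Lemma 1** (Cook, Espinoza, and Goycoolea [9])**.** *If $x\ge0$ satisfies (1), then every multi-domino satisfies*

$$\frac{\beta(\hat T)}2\,\big(x(\delta(T))-2\big)+\sum_{j=1}^k x(P_j)\ge k.$$ □

### 2.2 The inequalities

Take node sets $H_1,\dots,H_h$, called *handles*, and a collection $\mathcal T$ of multi-dominoes, called *teeth*. Handles may be empty, and both handles and teeth may be repeated. Assign each half of each tooth to one handle, so that the number $h_i$ of halves assigned to $H_i$ is odd. We write $j\to i$ when half $j$ is assigned to $H_i$.

Let $F_i$ be the symmetric difference of $\delta(H_i)$ and all semicuts $P_j$ with $j\to i$, and put $\mu^ix=x(F_i)+\sum_{j\to i}x(P_j)$. The GDP inequality is

$$\sum_{i=1}^h\mu^ix+\sum_{\hat T\in\mathcal T}\beta(\hat T)\,x(\delta(T))\ \ge\ h+\sum_{i=1}^h h_i+2\sum_{\hat T\in\mathcal T}\beta(\hat T). \tag{2}$$

Its *slack* is the left side minus the right side. By Lemma 1, the slack is at least $-h$ on the subtour polytope. We define the *size* of (2) as

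$$m=\sum\,(h_i : h_i\ge3).$$

The size is at most the right-hand side.

## 3 Bounding the slack of a GDP inequality

We identify node sets with their incidence vectors over $GF(2)$. Sums and independence of sets are understood in this sense.

### 3.1 Linear multi-dominoes and prices

Call $\{T_1,\dots,T_k,T\}$ *linear* if these $k+1$ sets are independent. A linear family is a non-degenerate multi-domino, because $T$ and the halves indexed by $J$ lie in the span of the $J$-cells. We will use the following elementary fact twice.

**Lemma 2.** *Suppose each member of an independent family of vectors is written as a sum. Then one summand can be chosen from each sum so that the chosen vectors are independent.*

**Proof:** Replace the members one at a time. The summands of a member cannot all lie in the span of the other members. □

Let $x\ge0$ satisfy (1). A real function $\pi$ on edge sets is a *price* for $x$ if the following conditions hold.

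- (P1) We have $\pi(P)\ge x(P)$ for all $P$, and $\pi(P)\ge\pi(P')$ whenever $P'\subseteq P$.
- (P2) Every linear multi-domino with $k\ge1$ and with $x(P_j)<2$ for all $j$ satisfies
$$x(\delta(T))+\sum_{j=1}^k\pi(P_j)\ge2k+2.$$

Although (P2) involves only linear teeth, a price controls all GDP inequalities.

**Proposition 3.** *If $\pi$ is a price for $x$, then the slack of (2) at $x$ is at least*

$$\sum_{i:\,h_i\ge3}\Big(x(F_i)-1+\sum_{j\to i}\big(x(P_j)+1-\pi(P_j)\big)\Big).$$

**Proof:** Call a half *single* if its handle has $h_i=1$. Put $\gamma_j=\min\{2,2x(P_j)\}$ for single halves and $\gamma_j=\pi(P_j)$ for the others. We claim that every tooth satisfies

$$\beta(\hat T)\big(x(\delta(T))-2\big)+\sum_{j=1}^k\gamma_j\ge2k. \tag{3}$$

Given (3), the slack is at least

$$\sum_{i=1}^h\Big(x(F_i)-1+\sum_{j\to i}\big(x(P_j)+1-\gamma_j\big)\Big).$$

A term with $h_i=1$ equals $\mu^ix-\gamma_j$. If $\delta(H_i)$ is empty, then $\mu^ix=2x(P_j)$. Otherwise $\mu^ix\ge x(\delta(H_i))\ge2$. Such terms are therefore non-negative, and the proposition follows.

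For a degenerate tooth, (3) follows by adding the inequalities (3) for the $k$ teeth obtained by deleting one half, and dividing by $k-1$. So let $\hat T$ be non-degenerate. We may delete all halves with $\gamma_j\ge2$. Then $x(P_j)\le\gamma_j<2$ for every $j$, and $\gamma_j=2x(P_j)$ for single halves.

Start with $J=\{1,\dots,k\}$. While some two nodes of $T$ are separated by exactly one half indexed by $J$, remove that index from $J$. At the end, any two $J$-cells are separated by at least two halves indexed by $J$.

The $J$-cells and the removed halves together form an independent family. Indeed, a dependency must involve a removed half. Consider the one that was removed first. The two nodes responsible for its removal are separated by it and by no other set in the dependency, which is impossible. By the definition of a multi-domino, this family has at least $(|J|+1)+(k-|J|)=k+1$ members.

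Let $J'$ consist of $J$ and the indices of all single halves. An edge joining two $J'$-cells lies either in two semicuts indexed by $J$ or in the semicut of a single half. Summing over the $J'$-cells $C$ gives

$$\sum_Cx(\delta(C))\le x(\delta(T))+\sum_{j\in J'}\gamma_j. \tag{4}$$

By Lemma 2, we can replace each member of our family by its intersection with one $J'$-cell and retain independence. Suppose $r_C$ of the resulting sets lie in $C$. At least $r_C-1$ of them are independent together with $C$. These are non-empty proper subsets of $C$, so they have the form $C\cap T_j$ with $j\notin J'$. They are the halves of a linear multi-domino on $C$, whose semicuts lie in the corresponding sets $P_j$.

By (P1) and (P2), or by (1) if there are no such halves, $x(\delta(C))$ plus the corresponding values $\gamma_j$ is at least $2r_C$. Each index $j$ is used for at most one $C$. Adding over $C$ and applying (4) proves (3). □

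A *spanning closed walk* may repeat nodes and edges. Its incidence vector counts edges with multiplicity.

**Corollary 4.** *The incidence vector $x$ of a spanning closed walk satisfies every GDP inequality.*

**Proof:** The function $\pi(P)=2\lceil x(P)/2\rceil$ is a price, as is seen by applying Lemma 1 to the halves with $x(P_j)=0$. Since $x(\delta(H_i))$ is even and $h_i$ is odd, either $x(F_i)\ge1$ or some $x(P_j)$ with $j\to i$ is even. Hence every term in Proposition 3 is non-negative. □

### 3.2 An inexpensive point with large slack

A point that nearly satisfies the GDP inequalities cannot be repaired by scaling, since this would break the degree equations. We will instead mix it with the following point.

**Lemma 5.** *Let $n>4000$ and let $c$ be metric. There is a point $\bar x$ of the subtour polytope at which every GDP inequality of size $m$ has slack at least $m/6$. Moreover, $c\bar x\le2001\,cx$ for every $x$ in the subtour polytope.*

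**Proof:** Order the nodes cyclically along an optimal tour. Put $\bar x_e=1/2000$ if the ends of $e$ are at most $2000$ steps apart, and $\bar x_e=0$ otherwise. The degree equations hold. By the triangle inequality, $c\bar x$ is at most $2001/2$ times the cost of the tour. The tour costs at most twice as much as a minimum spanning tree, and hence at most $2cx$.

We first show that

$$\bar x(\delta(S))\ge\min\{|S|,\ n-|S|,\ 500\}. \tag{5}$$

If some window of $2000$ consecutive nodes contains exactly $1000$ nodes of $S$, then the edges within that window contribute $500$. Otherwise, sliding the window shows that one side of the cut has fewer than $1000$ nodes in every window. Each node on that side then sends weight at least $1$ across the cut. This proves (5), which together with the degree equations implies (1).

It remains to show that $\pi(P)=\bar x(P)+1/2$ is a price, since Proposition 3 then gives slack at least $\sum_{h_i\ge3}(h_i/2-1)\ge m/6$. Consider a multi-domino as in (P2), and put

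$$\Lambda=\bar x(\delta(T))+\sum_j\bar x(P_j).$$

Choose $k+1$ cells whose incidence matrix with $T,T_1,\dots,T_k$ is nonsingular. Call two chosen cells *neighbors* if exactly one half separates them. Nonsingularity permits at most one neighboring pair per half, so there are at most $k$ such pairs. An edge leaving a chosen cell is counted at least once in $\Lambda$. It is counted at least twice if it joins two chosen cells that are not neighbors.

We distribute $\Lambda$ among the chosen cells. Call a cell *short* if it has at most $20$ nodes, and *long* otherwise. A short cell receives the full weight of its cut, which is at least $2$. A long cell receives the full weight of its edges to $V\setminus T$, nothing for its edges to short neighbors, and half the weight of the rest of its cut. Only edges between short neighbors are overdrawn, by at most $400k/2000=k/5$ in total.

Let $A$ be a long chosen cell. If $n-|A|\ge20$, then $\bar x(\delta(A))\ge20$ by (5). Each neighbor accounts for less than $2$ of this weight, so $A$ receives at least $2$ unless it has nine or more short neighbors. There are at most $k/9$ such exceptions. If $n-|A|<20$, which holds for at most one cell, then $A$ receives at least $2-1/100$ from the edges at any one node outside $T$. Hence

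$$\Lambda\ \ge\ 2(k+1)-\frac k5-\frac{2k}9-\frac1{100}\ \ge\ 2k+2-\frac k2,$$

which is (P2). □

## 4 Separating GDP inequalities approximately

Fix an integer $s\ge2$, and put $M=s^{13}$ and $\ell=s^{10s+20}$. Let $x$ be a point of the subtour polytope. A set $\emptyset\neq S\subsetneq V$ is *small* if $x(\delta(S))\le s^4$. In particular, singletons are small.

The algorithm solves one linear system defined on the small sets. If the system is infeasible, we obtain a cutting plane. If it is feasible, we use its solution to construct a price.

### 4.1 Step 1: A linear system on the small sets

Let $\tau$ be a tour with a direction of travel. A set $S$ *overflows* if $\tau$ has more than $M$ edges in $\delta(S)$. The *trace* of $\tau$ on a family $\mathcal S$ records which members overflow, together with the cyclic sequence of directed tour edges that lie in the cuts of the other members. It determines the trace on every subfamily.

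For each family $\mathcal S$ of at most $2\ell$ small sets, we ask for a probability distribution on the traces of tours on $\mathcal S$, subject to three conditions.

- (T1) The distribution for $\mathcal S$ induces the distribution for each subfamily.
- (T2) For each edge $e=uv$, the probability that $e$ appears in the trace on the single set $\{u\}$ is $x_e$.
- (T3) The probability that a small set $S$ overflows is at most $x(\delta(S))/M$.

**Proposition 6.** *For fixed $s$ and rational $x$ in the subtour polytope, one can find in polynomial time either a solution of (T1)–(T3) or an inequality that is valid for all tours and violated by $x$. The encoding length of this inequality is polynomial in $n$.*

**Proof:** For fixed $\alpha$, there are $n^{O(\alpha)}$ cuts within a factor $\alpha$ of the minimum (Karger and Stein [16]), and they can be listed in polynomial time (Nagamochi et al. [18]). We can therefore list all the families $\mathcal S$.

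To list the traces on $\mathcal S$, consider any tour. Mark the ends of all edges in its trace, and the ends of $M+1$ tour edges in each overflowing cut. Group the unmarked nodes according to the members of $\mathcal S$ that contain them, and move each group next to one of its own nodes. This preserves the trace. Thus every trace belongs to a tour consisting of a bounded number of marked nodes and groups. The order inside a group is irrelevant, so polynomially many tours yield all traces.

Now hold the list of small sets fixed. Conditions (T1)–(T3) form a system $Ay\ge b+Dx$ of polynomial size with bounded integer coefficients. It is feasible whenever $x$ is replaced by a tour vector, since we may take point masses. If it is infeasible for the given $x$, a basic Farkas certificate supplies the required inequality. □

From now on, suppose that a solution exists. If a function $f$ of the tour is determined by the trace on a family of at most $\ell$ small sets, let $\mathbb E[f]$ be its expectation under that family's distribution. This value does not depend on the family chosen, by (T1) applied to the union of two choices. We use $\Pr$ in the same way.

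The distributions need not come from one random tour. However, an inequality that holds for every tour is preserved by $\mathbb E$ if all its terms are determined by a common family of at most $\ell$ small sets. We call such an inequality *local*. For example, (T2) implies that an edge $e$ appears in the trace on a family of fewer than $\ell$ small sets with probability at most $x_e$.

For a small set $S$ and $R\subseteq\delta(S)$, let $t(S,R)$ be the number of tour edges in $R$ if $S$ does not overflow, and let it be $0$ otherwise. Then

$$\mathbb E\big[2\lceil t(S,R)/2\rceil\big]\le x(R)+\Pr[t(S,R)\text{ is odd}]. \tag{6}$$

Define $\pi_0(P)$ as the maximum of $x(P)$ and all the values $\mathbb E[2\lceil t(S,R)/2\rceil]$ for which $S$ is small, $R\subseteq P\cap\delta(S)$, and $x(R)<2$. This function satisfies (P1).

### 4.2 Step 2: Pricing the teeth

The main difficulty is that a tooth may have arbitrarily many crossing halves. The next lemma deals with a large independent family of bounded overlap by adding up local inequalities.

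**Lemma 7.** *Let $\mathcal C$ be a collection of disjoint proper subsets of $V$. Let $S_1,\dots,S_q$ be small sets, each contained in a member of $\mathcal C$. For $S_i\subseteq C\in\mathcal C$, put $R_i=E(S_i:C\setminus S_i)$ and $t_i=t(S_i,R_i)$. Let $W$ be a set of $q$ nodes whose incidence matrix with $S_1,\dots,S_q$ is nonsingular. Suppose that each $S_i$ contains at most $s$ nodes of $W$ and intersects at most $s^4$ of the sets, including itself. Then*

$$\sum_{C\in\mathcal C}x(\delta(C))+\sum_{i=1}^q\mathbb E\big[2\lceil t_i/2\rceil\big]\ \ge\ \Big(2-\frac3s\Big)q.$$

**Proof:** We derive three families of inequalities for an arbitrary directed tour, and then verify that they are local.

*Ends.* Call the nodes of $W$ *witnesses*. Each witness $w$ has a forward and a backward *end*. The *run* of an end is the tour path from $w$ to the next witness in that direction. Let $C$ be the member of $\mathcal C$ containing $w$. We classify the ends at $w$ as follows.

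- An end is *joined* if its run lies within some $S_i$. It is then paired with the opposite end of the same run.
- An end that is not joined is an *exit* if, for some $S_i\ni w$, the first edge of the run leaving $S_i$ also leaves $C$. This is its *exit edge*.
- Every other end is *loose*.

A witness is *blind* if it lies in an overflowing $S_i$. We reclassify as *lost* all ends at blind witnesses and all ends paired with them.

*Pieces and links.* A *piece* is a remaining loose end or a remaining pair of joined ends. It *crosses* $S_i$ if exactly one of its ends is at a witness in $S_i$. The run of that end leaves $S_i$, and it first does so along an edge of $R_i$. This edge determines the end, since we can follow the tour from it into $S_i$ until we meet a witness. No piece crosses an overflowing set. Hence at most $t_i$ pieces cross $S_i$.

Using a fixed ordering of all ends, pair off consecutively the pieces that cross $S_i$. Connect each such pair by a *link*, and give a *stub* to the piece left over, if there is one. The set $S_i$ creates at most $\lceil t_i/2\rceil$ links and stubs in total. The pieces and links form a multigraph.

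We claim that every component of this multigraph contains a stub or two loose ends. In a component without stubs, each $S_i$ is crossed an even number of times. By nonsingularity, each witness therefore has either both or neither of its ends in the component. Start at a witness with both ends in the component and follow joined runs forward. These runs stay in one set $C\ne V$, so they cannot make up the whole tour. We must reach a forward loose end. In the same way we reach a backward loose end, which proves the claim.

*Distributing credit.* Call a piece an *anchor* if it is a loose end or has a stub. In each of the rounds $1,\dots,s$, delete simultaneously all non-anchors that have exactly one remaining link. Every component contains an anchor, so no two pieces deleted in the same round are linked to each other, and each component stays connected.

Each link and stub carries one unit of credit. For $r=1,\dots,s$, consider the following allocation. A stub goes to its piece. A link removed before round $r$ goes to the piece whose deletion removed it. Every other link is shared equally between its two pieces.

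A loose end receives at least $1/2$, because it either has a stub or remains connected to another anchor. A joined pair receives at least $1$, unless it is deleted in round $r$, in which case it receives $1/2$. Now average the $s$ allocations. Each loose end gets at least $1/2$, and each joined pair gets at least $1-1/(2s)$. Divide the credit of each piece equally among its ends.

Let $a(w,i)$ be the credit created by $S_i$ that reaches the ends at $w$. Let $g(w,e)$ count the exits at $w$ with exit edge $e$, and let $\lambda(w)$ count the lost ends at $w$. Then

$$2\sum_ia(w,i)+\sum_eg(w,e)+\lambda(w)\ge2-\frac1s\qquad(w\in W), \tag{7}$$

$$2\sum_wa(w,i)\le2\lceil t_i/2\rceil\qquad(i=1,\dots,q), \tag{8}$$

$$\sum_{w\in W\cap C}g(w,e)\le\mathbf 1[e\in\tau]\qquad(C\in\mathcal C,\ e\in\delta(C)). \tag{9}$$

For (9), observe that following the tour from $e$ into $C$ identifies the only end in $C$ that can exit along $e$.

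*Locality.* Call two witnesses adjacent if some $S_i$ contains both. Let $\mathcal N_r(w)$ consist of the singletons of the witnesses within distance $r$ of $w$, together with all sets $S_i$ containing these witnesses. This family has at most $s^{5r}(s^4+1)$ members.

The trace on $\mathcal N_1(w)$ determines the types, partners, and exit edges of the ends at $w$. Indeed, it shows whether $w$ and its adjacent witnesses are blind. If $w$ is not blind, it also shows, for each $S_i\ni w$ and each direction, whether the tour meets another witness before leaving $S_i$.

It follows that $\mathcal N_3(w)$ determines the links and stubs of the pieces at $w$. Every piece linked to one of these has a witness within distance $2$ of $w$. The credit of a piece depends only on the types, links, and stubs of the pieces at most $s-1$ links away. Thus $\mathcal N_{2s+1}(w)$ determines all terms of (7).

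All terms of (8) are determined by $\mathcal N_{2s+3}(w)$ for any witness $w\in S_i$. For (9), let $u$ be the end of $e$ in $C$. It suffices to take $\{u\}$ and the families $\mathcal N_1(w)$ for the at most $s^5$ witnesses that share a set $S_i$ with $u$. In each case at most $\ell$ sets are used, so (7)–(9) are local.

Finally, $\lambda(w)=0$ unless some set that intersects a set containing $w$ overflows. There are at most $s^8$ such sets, so (T3) gives $\mathbb E[\lambda(w)]\le2s^8\cdot s^4/M=2/s$. Apply $\mathbb E$ to (7)–(9), use (T2) in (9), and add. □

**Proposition 8.** *The function $\pi_0+48/s$ is a price for $x$.*

**Proof:** Consider a multi-domino as in (P2). We may assume $x(\delta(T))<2k+2\le4k$. The cuts of the cells then have total weight at most

$$x(\delta(T))+2\sum_jx(P_j)\le8k,$$

so there are at most $4k$ cells. Any two cells are separated by a half, and are therefore joined by weight less than $2$. We bring the tooth into the form required by Lemma 7 in two stages.

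*Splitting.* Begin with $T$ as the only *part*. While some half divides a part into two sets of more than $s$ cells each, split the part accordingly. There are at most $4k/s$ splits, and each increases the total cut weight of the parts by less than $4$. At most $4k/s$ of the final parts have more than $s$ cells.

For each final part $C$ and each $j$, one of $C\cap T_j$ and $C\setminus T_j$ has at most $s$ cells. Hence $T_j$ is a sum of such sets and of whole parts, while $T$ is the sum of the parts. Use Lemma 2 to choose $k+1$ independent summands. Discard those with more than $s$ cells. These are distinct parts, so at most $4k/s$ sets are discarded.

Each remaining set $S$ lies in a part $C$. The edge set $E(S:C\setminus S)$ is contained in $P_j$ if $S$ was chosen for $T_j$, and it is empty if $S$ was chosen for $T$.

*Pruning.* Call a cell *bad* if it lies in a remaining set and either has cut weight greater than $s^3$ or lies in more than $s^3$ remaining sets. The number of bad cells is at most

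$$\frac{8k}{s^3}+\frac{2ks}{s^3}\le\frac{6k}{s^2}.$$

A bad cell $A\subseteq S\subseteq C$ satisfies

$$x(E(A:C\setminus A))\le x(E(S:C\setminus S))+2(s-1)\le2s.$$

Remove all bad cells from the parts and from the remaining sets. This raises the total cut weight of the parts by at most $12k/s$. It lowers the rank of the sets by at most $6k/s^2\le3k/s$, since all of them are unions of cells.

Let $\mathcal C$ consist of the pruned parts, and let $S_1,\dots,S_q$ be a maximal independent subfamily of the pruned sets. Then

$$\sum_{C\in\mathcal C}x(\delta(C))\le x(\delta(T))+\frac{28k}s,\qquad k+1-\frac{7k}s\le q\le2k.$$

Each $S_i$ consists of at most $s$ cells, none of them bad. It is therefore small and intersects at most $s^4$ of the sets. Choose a set $W$ of $q$ nodes with nonsingular incidence matrix. These nodes lie in different cells, so each $S_i$ contains at most $s$ of them. Lemma 7 and the definition of $\pi_0$ give

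$$x(\delta(T))+\frac{28k}s+\sum_j\pi_0(P_j)\ \ge\ 2q-\frac{3q}s\ \ge\ 2k+2-\frac{20k}s.$$

This is (P2) for $\pi_0+48/s$. □

### 4.3 Step 3: The handles and the main results

**Lemma 9.** *Every handle of a GDP inequality satisfies*

$$x(F_i)-1+\sum_{j\to i}\big(x(P_j)+1-\pi_0(P_j)\big)\ge-\frac{h_i}s.$$

**Proof:** If $\pi_0(P_j)=x(P_j)$, then the $j$-th term of the sum is $1$. Otherwise $\pi_0(P_j)$ is attained by some pair $(S_j,R_j)$. Writing $t_j=t(S_j,R_j)$, we see from (6) that the term is at least

$$x(P_j\setminus R_j)+\Pr[t_j\text{ is even}].$$

All terms are thus non-negative. We may assume that $h_i<s$, that $x(F_i)<1$, and that every term is less than $1$, since otherwise the lemma is immediate.

All terms are then of the second kind, and $x(P_j)<3$ for each $j\to i$. Hence $x(\delta(H_i))<1+3s\le s^4$. Either $H_i$ is small, or its cut is empty and it can be omitted from what follows.

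Let $Y$ be the symmetric difference of $\delta(H_i)$ and the sets $R_j$. It is contained in the union of $F_i$ and the sets $P_j\setminus R_j$. If all $t_j$ are odd, then no $S_j$ overflows and the tour has an odd number of edges in $Y$. So for every tour, some $t_j$ is even, or $H_i$ overflows, or an edge of $Y$ appears in the trace on $H_i$ and the sets $S_j$. The resulting inequality is local, and gives

$$1\le\sum_{j\to i}\Pr[t_j\text{ is even}]+\frac{s^4}M+x(F_i)+\sum_{j\to i}x(P_j\setminus R_j).$$

Since $s^4/M\le h_i/s$, the lemma follows. □

**Theorem 10.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm that, given a rational point $x^*$ of the subtour polytope, does one of the following.*

*(a) It returns an inequality that is valid for all tours and violated by $x^*$.*

*(b) It accepts $x^*$. In this case every GDP inequality is violated by at most $\varepsilon$ times its size, and hence by at most $\varepsilon$ times its right-hand side.*

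**Proof:** Apply Proposition 6 with $s\ge\max\{2,49/\varepsilon\}$, and accept if (T1)–(T3) has a solution. By Propositions 3 and 8 and Lemma 9, an inequality of size $m$ then has slack at least $-49m/s$. □

**Theorem 11.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm that, given metric costs $c$, produces a list of inequalities valid for all tours with the following property. The minimum of $cx$ over the points of the subtour polytope that satisfy the list is at least $B(c)/(1+\varepsilon)$.*

**Proof:** For $n\le4000$ we can list all facets of the TSP polytope, so assume $n>4000$. Choose $\eta>0$ with $(1+\eta)(1+12006\eta)\le1+\varepsilon$, and use Theorem 10 with tolerance $\eta$.

Suppose a point $x$ is accepted, and let $\bar x$ be as in Lemma 5. The point $(x+6\eta\bar x)/(1+6\eta)$ lies in the subtour polytope and satisfies every GDP inequality. Therefore

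$$B(c)\le(1+12006\eta)\,cx. \tag{10}$$

We now use the ellipsoid method with a partial separation routine, as in Carr et al. [6]. Given a number $z$, run the method on the subtour polytope with the added constraint $cx\le z$. Pass each query point satisfying these constraints to Theorem 10, and stop if it is accepted. All returned inequalities have encoding length polynomial in the input size. Hence, in polynomial time, either some point is accepted, or the returned inequalities exclude all points of the subtour polytope with $cx\le z$ (Grötschel et al. [15]).

Let $z_0$ be the subtour bound, and try $z=(1+\eta)^rz_0$ for $r=0,1,2,\dots$. Some tour costs at most $2z_0$, so a point is accepted after a bounded number of trials. Let $z$ be the first successful value. Output the inequalities from the preceding trial, or the empty list if $r=0$. Their bound is at least $z/(1+\eta)$, while (10) gives $B(c)\le(1+12006\eta)z$. □

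## 5 A fixed number of handles is not enough

Let $B_h(c)$ be defined like $B(c)$, using only GDP inequalities with at most $h$ handles. Their teeth are unrestricted. One might hope to obtain Theorem 11 by taking $h$ large in terms of $\varepsilon$. We show that this fails. As in Arora et al. [3], we use large girth to construct a point whose restriction to any few edges is an average of integer solutions.

An *$N$-lift* of a graph replaces each vertex by $N$ copies and each edge by a perfect matching between the corresponding sets of copies. Let $\Sigma$ be an $N$-lift of $K_5$ with one edge removed. It has $2N$ *handle vertices* of degree three and $3N$ *tooth vertices* of degree four. Each tooth vertex has two neighbors of each kind.

There is a constant $\xi>0$ such that, with probability tending to one, a random lift has at least $\xi|U|$ edges leaving every set $U$ of at most half its vertices (Amit and Linial [1]). The numbers of short cycles are asymptotically independent Poisson variables (Greenhill et al. [14]). So for large $N$ there are lifts with this expansion and with girth above any prescribed constant.

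We define a vector $x$ on $12N$ nodes as follows.

- Replace each handle vertex by a triangle of edges of value $1/2$, with one node for each incident edge of $\Sigma$.
- Replace each tooth vertex by two nodes joined by an edge of value $3/4$, with one node for each neighboring tooth vertex.
- For each handle–tooth edge of $\Sigma$, join the corresponding triangle node to both nodes of the tooth vertex by edges of value $1/2$.
- For each tooth–tooth edge, join the two corresponding nodes by an edge of value $1/4$.

All other edges have value zero. The degree equations hold.

**Lemma 12.** *For every $b$ there are arbitrarily large $N$ and lifts $\Sigma$ with the following property. On any set $Y$ of at most $b$ support edges, $x$ agrees with a convex combination of spanning closed walks in its support graph.*

**Proof:** Take a lift with expansion $\xi$, girth greater than $4b+16b/\xi$, and $N$ large. Delete from $\Sigma$ the at most $2b$ vertices whose nodes meet $Y$. By expansion, the remaining components that contain at most half of the vertices of $\Sigma$ have total size at most $8b/\xi$. There is exactly one other component. Let $U$ be its complement in $\Sigma$. Then $|U|\le2b+8b/\xi$, so the edges of $\Sigma$ incident with $U$ form a forest.

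Choose handle–tooth edges, called *plain*, so that every vertex of $U$ meets exactly one. This can be done from the roots of the forest downward, since every vertex of $U$ meets at least two handle–tooth edges. At each vertex of $U$ we now specify a random choice of support edges.

At a handle vertex, let $p$ be the triangle node belonging to the plain edge, and name the other two nodes $a,a'$ at random. Each of $p$ and $a'$ uses one of its two non-triangle edges, chosen uniformly. With probability $1/2$, use $pa'$ and both non-triangle edges at $a$. Otherwise use $pa$ and $aa'$.

At a tooth vertex, name its two nodes $u,u'$ at random. Let $p$ be the adjacent triangle node on the plain edge, and let $a$ be the other adjacent triangle node. Let $o$ be the node joined to $u$ by an edge of value $1/4$. Use the path $a\,u\,u'\,p$ with probability $1/2$, and each of the paths $o\,u\,u'\,p$ and $o\,u\,a\,u'\,p$ with probability $1/4$.

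Both rules use each edge with probability $x_e$. They also induce the same distribution on each edge of $\Sigma$. A plain edge uses exactly one of its two support edges, chosen uniformly. Any other handle–tooth edge uses a uniformly random subset of its two support edges. A tooth–tooth edge is used with probability $1/4$. Since $U$ induces a forest, the rules can be combined into one joint distribution.

In the resulting edge set, all nodes belonging to $U$ have degree two, and no cycle lies entirely among them. Indeed, a cycle through a node of a tooth vertex would cross its plain edge exactly once, which is impossible in a forest, and no triangle is ever used in full. Thus every node belonging to $U$ is connected to a node outside $U$.

The nodes outside $U$ induce a connected subgraph of the support, containing no edge of $Y$. Add two copies of a spanning tree of this subgraph, and then add tree edges to make all degrees even. This produces a spanning closed walk and changes nothing on $Y$. □

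**Theorem 13.** *For every $h\geq 1$ and every $\varepsilon>0$ there are metric costs $c$ with $B(c)>0$ and*

$$B_h(c)\le\Big(\frac{27}{28}+\varepsilon\Big)B(c).$$

**Proof:** We may assume $\varepsilon<1$. Put $\eta=\varepsilon/2001$, $m_0=h+6h/\eta$, and $b=\lceil4(h+5m_0)\rceil$. Take $x$ from Lemma 12, with $n>4000$. A violated subtour constraint would involve fewer than eight support edges, so the lemma shows that $x$ lies in the subtour polytope.

Consider the GDP inequality whose handles are the $2N$ triangles. Its $3N$ teeth consist of the two nodes of a tooth vertex and the two adjacent triangle nodes. Each of these triangle nodes is a half, assigned to its triangle. This is the bipartition inequality

$$\sum_Hx(\delta(H))+\sum_Tx(\delta(T))\ge14N.$$

Let $c$ be its coefficient vector. It is metric, being a sum of cut metrics, and $B(c)\ge14N$. On the other hand,

$$cx=3\cdot2N+\frac52\cdot3N=\frac{27N}2.$$

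Let $x'=(1-\eta)x+\eta\bar x$, with $\bar x$ from Lemma 5. Then $cx'\le(1+\varepsilon)cx$, so it suffices to show that $x'$ satisfies all GDP inequalities with at most $h$ handles.

Suppose it violates one. Deleting teeth without halves preserves the violation. The slack at $x'$ is at least $-h+\eta m/6$, so $m<6h/\eta$. The inequality therefore has at most $m_0$ halves and at most $m_0$ teeth. Since $\beta\le2$, its right-hand side is at most $h+5m_0$.

The point $\bar x$ satisfies this inequality, so $x$ violates it. Its non-zero coefficients are at least $1$, and the non-zero entries of $x$ are at least $1/4$. Hence at most $b$ support edges have non-zero coefficients. By Lemma 12 and Corollary 4, $x$ satisfies the inequality, a contradiction. □

Theorem 13 shows that the guarantee of Theorem 11 cannot be reached with the classes separated in [5] and [9] for any fixed choice of their parameters, even if they could be separated in all support graphs. The system (T1)–(T3) avoids this obstacle because its consistency conditions combine information from arbitrarily many handles.

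The exponent of our running time grows very rapidly with $1/\varepsilon$, and the algorithm is not intended for computation. Most of this growth comes from the neighborhoods in Lemma 7. It would be interesting to obtain the same guarantee with an exponent polynomial in $1/\varepsilon$, or with an algorithm that returns only GDP inequalities.
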